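# Tight Convergence Rates for Distributed SGD with Two-Way Error-Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The dist-EF-SGD algorithm of Zheng, Huang and Kwok compresses gradients on the workers and again on the server. Its known nonconvex guarantee assumes bounded gradients, and its compression term grows as $\delta^{-4}$ for a $\delta$-approximate compressor. In this paper, we remove the boundedness assumption and determine the worst-case rate of the algorithm. With suitably small stepsizes, the compression term is of order $\delta^{-3}$ for general compressors. For top-$k$, scaled sign, blockwise sign and every other projection onto a cone, it is of order $\delta^{-1}$, as in one-way error-feedback. One extra scalar per message extends the latter bound to all $\delta$-approximate compressors. These bounds allow stepsize schedules of any shape, and we prove matching lower bounds for constant stepsizes. For scaled unbiased compressors, the compression term disappears. Finally, Nesterov's momentum reduces the term from $T^{-2/3}$ to $T^{-3/4}$.

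## 1 Introduction

When a model is trained on $M$ workers and a parameter server, communication can take longer than computation. Gradient compression reduces this cost. Error-feedback [10, 5] makes biased compressors usable by storing what was not sent and adding it to the next message.

Zheng, Huang and Kwok [13] and, independently, Tang *et al.* [12] applied error-feedback in both directions. The resulting algorithm is known as dist-EF-SGD or DoubleSqueeze. The main theorem of [13] gives an $\mathcal O(1/\sqrt{MT})$ rate after $T$ iterations, together with a compression term proportional to $(\sigma^2+\omega^2)/\delta^4$. Here $\sigma^2$ is the gradient variance and $\omega$ bounds the gradient norm. Phuong and Phong [8] found that its proof fails for decreasing stepsizes. They gave a corrected bound with the same order in $\delta$. The analysis of Huang *et al.* [4] also has this order, and it guarantees linear speedup only after $M^3/\delta^8$ iterations. We know of no better bound for this algorithm.

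More is known about one-way compression. Stich and Karimireddy [11] obtained the factor $\sigma^2/\delta$ without bounded gradients. Berg Thomsen *et al.* [1] found tight rates for strongly convex objectives with exact gradients. Fatkhullin *et al.* [3] showed that momentum improves the EF21 mechanism, and reached a $T^{-3/4}$ compression term with double momentum.

Other algorithms have been designed for two-way compression. The bound for EF21-BC [2] contains the product of the two compression factors. Philippenko and Dieuleveut [7] recover the one-way rate for convex objectives and unbiased compressors. NEOLITHIC [4] uses many compressed messages and a large mini-batch for each update, and converges at rate $\tilde{\mathcal O}(1/\sqrt{MT}+1/(\delta T))$. Up to logarithms, this matches a lower bound for heterogeneous objectives in the same paper. These results leave open how much of the gap between dist-EF-SGD and NEOLITHIC is due to the algorithm and how much to its analysis.

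Our contributions are:

(i) We bound the error of dist-EF-SGD for general stepsize schedules without assuming bounded gradients. For top-$k$ and sign compressors, the factor $(\sigma^2+\omega^2)/\delta^4$ becomes $\sigma^2/\delta$. For scaled unbiased compressors, the unmodified algorithm has the rate of NEOLITHIC without its logarithmic factors.

(ii) We give a small modification that achieves the factor $\sigma^2/\delta$ with every $\delta$-approximate compressor.

(iii) We show that Nesterov's momentum reduces the compression term, whereas the bound in [13] deteriorates with momentum.

(iv) We prove lower bounds for constant stepsizes that match in all parameters. For biased compressors, the remaining gap to NEOLITHIC is therefore a property of the algorithm.

Table 1 summarizes the rates.

**Table 1.** Rates of dist-EF-SGD(M), showing only the dependence on $M$, $T$ and $\delta$. Greedy compressors are defined in Section 3.1 and include top-$k$ and blockwise sign.

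| result | compressor | terms added to $1/\sqrt{MT}$ | iterations until linear speedup |
|---|---|---|---|
| [13, 8, 4], bounded gradients | any | $1/T+\delta^{-4/3}T^{-2/3}$ | $M^3/\delta^8$ |
| Corollary 1 (tight) | any | $1/(\delta^2T)+\delta^{-1}T^{-2/3}$ | $M^3/\delta^6$ |
| Corollary 1 (tight) | greedy, or any with Algorithm 2 | $1/(\delta T)+\delta^{-1/3}T^{-2/3}$ | $M^3/\delta^2$ |
| Corollary 2 (momentum) | greedy, or any with Algorithm 2 | $1/(\delta T)+\delta^{-1/2}T^{-3/4}$ | $M^2/\delta^2$ |
| Corollary 1 | scaled unbiased | $1/(\delta T)$ | $M/\delta^2$ |

**Notations.** The Euclidean norm is $\|\cdot\|$, and $\operatorname{sign}(0)=1$. For a family $v=(v_1,\dots,v_M)$ of worker vectors, $\bar v=\frac1M\sum_i v_i$ and $S(v)=\frac1M\sum_i\|v_i\|^2$. We write $\mathbb E_t$ for expectation given everything before iteration $t$. The relation $A\gtrsim B$ means $A\ge cB$ for an absolute constant $c>0$.

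## 2 Related Work: Two-Way Error-Feedback

The task is to find an approximately stationary point of a possibly nonconvex $F:\mathbb R^d\to\mathbb R$. In iteration $t$, worker $i$ computes a stochastic gradient $g_{t,i}$ at $x_t$.

**Definition 1** [5]**.** A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is a *$\delta$-approximate compressor*, with $\delta\in(0,1]$, if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$.

Each call to a random compressor uses fresh, independent randomness. Algorithm 1 is dist-EF-SGD when $\mu=0$ and dist-EF-SGDM when $\mu>0$.

> **Algorithm 1: dist-EF-SGD(M)** [13]
>
> **Input:** deterministic stepsizes $\eta_t>0$, with $\eta_{-1}=0$; momentum $\mu\in[0,1)$; initial point $x_0$.
>
> **Initialize:** $m_{-1,i}=e_{0,i}=\tilde e_0=0$. For $t=0,\dots,T-1$:
>
> 1. Worker $i$ sets $m_{t,i}=\mu m_{t-1,i}+g_{t,i}$, $\;u_{t,i}=\mu m_{t,i}+g_{t,i}$ and $p_{t,i}=u_{t,i}+\frac{\eta_{t-1}}{\eta_t}e_{t,i}$.
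> 2. Worker $i$ sends $\Delta_{t,i}=\mathcal C(p_{t,i})$.
> 3. The server sets $w_t=\frac{\eta_{t-1}}{\eta_t}\tilde e_t$ and $\tilde p_t=\bar\Delta_t+w_t$.
> 4. The server broadcasts $\tilde\Delta_t=\mathcal C(\tilde p_t)$.
> 5. Update $e_{t+1,i}=p_{t,i}-\Delta_{t,i}$, $\;\tilde e_{t+1}=\tilde p_t-\tilde\Delta_t$ and $x_{t+1}=x_t-\eta_t\tilde\Delta_t$.

The analyses in [13, 8] first bound the worker errors, which loses a factor $\delta^{-2}$. They then treat $\bar\Delta_t$ as an arbitrary vector of that size, and lose $\delta^{-2}$ again on the server. We use the fact that $\bar\Delta_t$ is an average of vectors that have already been compressed.

## 3 Sharp Bounds for Distributed SGD with Error-Feedback

### 3.1 Distributed SGD with Error-Feedback

We use the assumptions of [13], and state explicitly the Lipschitz, unbiasedness and independence properties on which its proofs rely.

**Assumption 1.** $\nabla F$ is $L$-Lipschitz, and $F(x_0)-\inf F\le D$.

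**Assumption 2.** Given the past, $g_{t,1},\dots,g_{t,M}$ are independent, with $\mathbb E_tg_{t,i}=\nabla F(x_t)$ and $\mathbb E_t\|g_{t,i}-\nabla F(x_t)\|^2\le\sigma^2$.

The next assumption is needed only in Theorem 1(i), which covers large stepsizes.

**Assumption 3.** $\|\nabla F(x_t)\|\le\omega$ for all $t$.

The parameter $\delta$ alone does not determine the cost of compressing twice. We introduce a second parameter, which limits how strongly a compressed vector can align with a vector that compresses poorly.

**Definition 2.** Let $\kappa\ge1$. We call $\mathcal C$ a *$(\delta,\kappa)$-compressor* if there is a 1-Lipschitz function $N$, with $N(v)\ge\sqrt\delta\|v\|$, such that for all $u,v$,

$$
\mathbb E\|v-\mathcal C(v)\|^2\le\|v\|^2-N(v)^2,\qquad
\langle\mathbb E\,\mathcal C(u),v\rangle\le\kappa N(u)N(v),\qquad
\mathbb E\|\mathcal C(u)\|^2\le\kappa^2N(u)^2 .
$$

A compressor is *greedy* if $\mathcal C(v)$ is a nearest point to $v$ in a fixed closed cone $\mathcal K$. The cone need not be convex. Such a map performs one step of matching pursuit [6]. Examples are top-$k$ and best rank-$r$ approximation.

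A compressor is *scaled unbiased* if $\mathcal C=\delta U$, where $\mathbb EU(v)=v$ and $\mathbb E\|U(v)\|^2\le\|v\|^2/\delta$. Examples are random-$k$ and rescaled stochastic quantization.

**Proposition 1.** *Every $\delta$-approximate compressor is a $(\delta,2/\delta)$-compressor. If it is greedy or scaled unbiased, it is a $(\delta,1)$-compressor.*

Let $r_t=\eta_{t-1}(\tilde e_t+\bar e_t)$ be the total stored error. The following identity is from [13].

**Lemma 1.** *The sequence $\tilde x_t=x_t-r_t$ satisfies $\tilde x_{t+1}=\tilde x_t-\eta_t\bar u_t$.*

The next lemma is the main new step. It charges any growth of the server's error to the decrease in the workers' errors, so that the two contract together.

**Lemma 2.** *Let $\mathcal C$ be a $(\delta,\kappa)$-compressor and $\rho=\frac{1-\delta}{1-\delta/2}$. Let $\mathbb E'$ be expectation over the compressor calls of iteration $t$ only. Then*

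$$
\mathbb E'\big[\|\tilde e_{t+1}\|^2+10\kappa^2S(e_{t+1})\big]\le\rho\big[\|w_t\|^2+10\kappa^2S(p_t)\big].
$$

**Lemma 3.** *Suppose also that $u_{t,i}=a_{t,i}+\zeta_{t,i}$, where $\mathbb E[\zeta_{t,i}\mid a_{t,i},e_{t,i}]=0$ and $\mathbb E\|\zeta_{t,i}\|^2\le s^2$. Then*

$$
\mathbb E\|r_t\|^2\le22\kappa^2(1-\delta)\sum_{k<t}\Big(1-\frac\delta4\Big)^{t-1-k}\eta_k^2\Big(s^2+\frac5\delta\,\mathbb ES(a_k)\Big).
$$

Sums over $t$ run from $0$ to $T-1$. As in [13], let $W=\sum_t\eta_t(3-2L\eta_t)$, and draw an independent index $o$ with $P(o=t)=\eta_t(3-2L\eta_t)/W$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $\mu=0$, and $\mathcal C$ is a $(\delta,\kappa)$-compressor. Define*

$$
\mathcal B(\omega)=\frac1W\left[4D+\frac{2L\sigma^2}{M}\sum_t\eta_t^2+352\,\kappa^2(1-\delta)L^2\Big(\frac{\sigma^2}{\delta}+\frac{5\omega^2}{\delta^2}\Big)\sum_t\eta_t^3\right].
$$

*(i) If all $\eta_t<\frac3{2L}$ and Assumption 3 holds, then $\mathbb E\|\nabla F(x_o)\|^2\le\mathcal B(\omega)$.*

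*(ii) If all $\eta_t\le\frac{\delta}{42\kappa L}$, then $\mathbb E\|\nabla F(x_o)\|^2\le2\mathcal B(0)$.*

*(iii) If $\mathcal C$ is scaled unbiased and all $\eta_t\le\frac\delta{135L}$, then*

$$
\mathbb E\|\nabla F(x_o)\|^2\le\frac1W\Big[8D+\frac{34L\sigma^2}{M}\sum_t\eta_t^2\Big].
$$

Part (i) covers the full stepsize range of [13]. Part (ii) removes the gradient bound. Part (iii) is the bound for full-precision SGD up to constants, so compression affects only the largest admissible stepsize. No part requires monotone or slowly varying stepsizes.

To state the resulting rate, let

$$
\mathcal R_\kappa=\frac{\kappa LD}{\delta T}+\sqrt{\frac{LD\sigma^2}{MT}}+\Big(\frac{\kappa LD\sigma}{\sqrt\delta\,T}\Big)^{2/3}. \tag{1}
$$

**Corollary 1.** *In the setting of Theorem 1, let $\eta_t=\alpha_t\eta$, where $\alpha_t\in(0,1]$ is any sequence with $\sum_t\alpha_t\gtrsim T$, and*

$$
\eta=\min\left\{\frac{\delta}{42\kappa L},\ \sqrt{\frac{DM}{L\sigma^2T}},\ \Big(\frac{\delta D}{\kappa^2L^2\sigma^2T}\Big)^{1/3}\right\}.
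$$

*Then $\mathbb E\|\nabla F(x_o)\|^2=\mathcal O(\mathcal R_\kappa)$. For a scaled unbiased compressor, the choice $\eta=\min\{\delta/(135L),\sqrt{DM/(L\sigma^2T)}\}$ gives*

$$
\mathbb E\|\nabla F(x_o)\|^2=\mathcal O\Big(\frac{LD}{\delta T}+\sqrt{\frac{LD\sigma^2}{MT}}\Big).
$$

This includes constant, warm-up, cosine and cyclic schedules. When $\kappa=1$, the dependence on $\delta$ is that of one-way error-feedback [11].

### 3.2 Blockwise and General Compressors

Partition the coordinates into blocks $\mathcal G_b$ of sizes $d_b$, and let $d_{\max}=\max_bd_b$. On block $b$, the blockwise compressor of [13] outputs $\frac{\|v_{\mathcal G_b}\|_1}{d_b}\operatorname{sign}(v_{\mathcal G_b})$. A single block gives the scaled sign compressor.

**Proposition 2.** *The blockwise compressor is greedy and $(1/d_{\max})$-approximate.*

The worst-case compression factor for this method thus falls from $(\sigma^2+\omega^2)d_{\max}^4$ to $\sigma^2d_{\max}$, with no change to the algorithm.

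For a greedy compressor, the proof of Lemma 2 rests on one property: the server's direction approximates $\tilde p_t$ at least as well as any worker's direction does. The server can enforce this for any compressor, because it has just received those directions.

> **Algorithm 2: dist-EF-SGD(M) with relaying**
>
> Run Algorithm 1 with steps 2 and 4 replaced as follows.
>
> 2′. Worker $i$ sends the orthogonal projection $\Delta_{t,i}$ of $p_{t,i}$ onto $\operatorname{span}\{\mathcal C(p_{t,i})\}$.
>
> 4′. The server projects $\tilde p_t$ onto $\operatorname{span}\{y\}$ for each $y\in\{\mathcal C(\tilde p_t),\Delta_{t,1},\dots,\Delta_{t,M}\}$. It broadcasts the longest projection as $\tilde\Delta_t$, taking the first in case of a tie.

Each message consists of one output of $\mathcal C$ and one scalar. The server does $\mathcal O(Md)$ extra arithmetic, which is the order of the cost of averaging. For greedy compressors, Algorithm 2 coincides with Algorithm 1 whenever $\mathcal K=-\mathcal K$. This holds in all the examples above.

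**Proposition 3.** *For Algorithm 2 with any $\delta$-approximate compressor, Lemmas 1–3, Theorem 1(i)–(ii), the bound $\mathcal O(\mathcal R_\kappa)$ of Corollary 1, and Theorem 2 and Corollary 2 below hold with $\kappa=1$.*

### 3.3 Nesterov's Momentum

Momentum averages each worker's noise before it reaches the compressor. This effect was exploited for one-way EF21 in [3]. With Lemma 3, it also improves dist-EF-SGDM, and no large initial mini-batch is needed.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\mathcal C$ is a $(\delta,\kappa)$-compressor. Let $\eta_t=(1-\mu)\gamma$, where $0<\gamma\le\min\{\frac{1-\mu}{6L},\frac{\delta}{120\kappa L}\}$. Then*

$$
\mathbb E\|\nabla F(x_o)\|^2\le\frac{4D}{\gamma T}+\frac{5L\gamma\sigma^2}{M}+14080\,(1-\mu)\frac{\kappa^2(1-\delta)L^2\gamma^2\sigma^2}{\delta^2}.
$$

The factor $1-\mu$ in the last term has no counterpart in [13, Theorem 2], and it can be taken proportional to $\gamma$.

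**Corollary 2.** *In Theorem 2, let $1-\mu=6L\gamma$ and*

$$
\gamma=\min\left\{\frac{\delta}{120\kappa L},\ \sqrt{\frac{DM}{L\sigma^2T}},\ \Big(\frac{\delta^2D}{\kappa^2L^3\sigma^2T}\Big)^{1/4}\right\}.
$$

*Then*

$$
\mathbb E\|\nabla F(x_o)\|^2=\mathcal O\left(\frac{\kappa LD}{\delta T}+\sqrt{\frac{LD\sigma^2}{MT}}+\sqrt{\frac{\kappa\sigma}{\delta}}\Big(\frac{LD}{T}\Big)^{3/4}\right).
$$

## 4 Lower Bounds

We now show that (1) is tight for both values of $\kappa$ in Proposition 1. Fix $\delta\in(0,1/3]$ and consider two deterministic $\delta$-approximate compressors.

**(a)** Top-1 in dimension $d=\lfloor1/\delta\rfloor$, with ties broken by the smallest index. Here $\kappa=1$.

**(b)** On $\mathbb R^3$, with $\theta=\sqrt{1-\delta}$, the map

$$
\mathcal C(v)=v+\theta\operatorname{sign}(v_1)\sqrt{v_1^2+v_2^2}\;(1,0,0).
$$

Here $\kappa=2/\delta$. On the first axis this is the overshooting map $v\mapsto(1+\theta)v$, which also appears in the one-way counterexamples of [1].

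**Theorem 3.** *Consider compressor (a) or (b), with its value of $\kappa$. Let $L,D>0$, $\sigma\ge0$ and $M,T\ge1$. For every $\eta>0$, there are a convex $F$, a point $x_0$ and stochastic gradients satisfying Assumptions 1 and 2, such that dist-EF-SGD with constant stepsize $\eta$ has*

$$
\frac1T\sum_t\mathbb E\|\nabla F(x_t)\|^2\gtrsim\min\{LD,\mathcal R_\kappa\}.
$$

The minimum with $LD$ is unavoidable, since $\|\nabla F(x_0)\|^2\le2LD$. Whenever the rate is below $LD$, the best constant stepsize therefore gives the worst-case rate $\Theta(\mathcal R_1)$ over greedy compressors and $\Theta(\mathcal R_{2/\delta})$ over all $\delta$-approximate compressors.

It follows that the gains from Algorithm 2 and from momentum are true separations from constant-stepsize dist-EF-SGD. The proof also shows that the stepsize limit in Theorem 1(ii) has the right order: for $\eta\ge3\delta/(\kappa L)$, the method can fail to converge even with exact gradients.

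## 5 Conclusion

We determined the worst-case rate of constant-stepsize dist-EF-SGD for general and for greedy compressors, and proved the upper bounds for general schedules. For the commonly used compressors, the two-way bound is within a constant factor of the one-way bound. Relaying gives the same guarantee for all other compressors, and momentum improves it further.

Our lower bounds concern this algorithm and its randomly selected iterate, and they are not minimax bounds over all algorithms. With biased compressors and many workers, NEOLITHIC still has a shorter guaranteed transient phase. We leave open whether Corollary 2 is tight, and whether the sign compressor itself attains the worst case of the greedy class.

## References

[1] D. Berg Thomsen, A. Taylor, and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

[2] I. Fatkhullin, I. Sokolov, E. Gorbunov, Z. Li, and P. Richtárik. EF21 with bells & whistles: Six algorithmic extensions of modern error feedback. arXiv:2110.03294, 2021.

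[3] I. Fatkhullin, A. Tyurin, and P. Richtárik. Momentum provably improves error feedback! In *NeurIPS*, 2023.

[4] X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. In *NeurIPS*, 2022.

[5] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*, 2019.

[6] S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 41(12), 1993.

[7] C. Philippenko and A. Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. In *NeurIPS*, 2021.

[8] T. T. Phuong and L. T. Phong. Communication-efficient distributed SGD with error-feedback, revisited. *International Journal of Computational Intelligence Systems*, 14(1):1373–1387, 2021.

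[9] X. Qian, P. Richtárik, and T. Zhang. Error compensated distributed SGD can be accelerated. In *NeurIPS*, 2021.

[10] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In *Interspeech*, 2014.

[11] S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

[12] H. Tang, C. Yu, X. Lian, T. Zhang, and J. Liu. DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression. In *ICML*, 2019.

[13] S. Zheng, Z. Huang, and J. T. Kwok. Communication-efficient distributed blockwise momentum SGD with error-feedback. In *NeurIPS*, 2019.

## A Proof of Propositions 1 and 2

**General compressors.** Take $N(v)=\sqrt\delta\|v\|$. The first inequality of Definition 2 is then Definition 1. The other two follow, with $\kappa=2/\delta$, from $\mathbb E\|\mathcal C(u)\|^2\le4\|u\|^2$ and the Cauchy–Schwarz inequality.

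**Scaled unbiased compressors.** Take the same $N$. We have $\mathbb E\,\mathcal C(u)=\delta u$ and $\mathbb E\|\mathcal C(u)\|^2\le\delta\|u\|^2$. These give all three inequalities with $\kappa=1$.

**Greedy compressors.** Take
$$N(v)=\max\{\langle y,v\rangle:y\in\mathcal K,\ \|y\|\le1\},$$
which is 1-Lipschitz. For a unit vector $y\in\mathcal K$, the nearest point to $v$ on the ray through $y$ is $\langle y,v\rangle_+\,y$. Its squared distance from $v$ is $\|v\|^2-\langle y,v\rangle_+^2$. Optimizing over $y$ gives

$$
\|\mathcal C(v)\|=N(v),\qquad\|v-\mathcal C(v)\|^2=\|v\|^2-N(v)^2 .
$$

Definition 1 now implies $N(v)\ge\sqrt\delta\|v\|$. Since $\mathcal C(u)\in\mathcal K$, we also have $\langle\mathcal C(u),v\rangle\le\|\mathcal C(u)\|N(v)=N(u)N(v)$.

**The blockwise compressor.** Let $\mathcal K$ consist of the vectors whose entries have constant absolute value within each block. Over $c\ge0$ and $y\in\{\pm1\}^{d_b}$, the quantity $\|v_{\mathcal G_b}-cy\|^2$ is minimized by $y=\operatorname{sign}(v_{\mathcal G_b})$ and $c=\|v_{\mathcal G_b}\|_1/d_b$. The minimum is
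$$\|v_{\mathcal G_b}\|^2-\|v_{\mathcal G_b}\|_1^2/d_b\le(1-1/d_{\max})\|v_{\mathcal G_b}\|^2 .$$
Summing over blocks proves Proposition 2. ∎

## B Proof of Lemmas 1–3

**Lemma 1.** The updates give

$$
r_{t+1}=\eta_t(\tilde p_t-\tilde\Delta_t+\bar p_t-\bar\Delta_t)=r_t+\eta_t\bar u_t-\eta_t\tilde\Delta_t .
$$

Subtract this from $x_{t+1}=x_t-\eta_t\tilde\Delta_t$. ∎

**Lemma 2.** Drop the index $t$, and put $n^2=\frac1M\sum_iN(p_i)^2$ and $\tilde n^2=\mathbb E'N(\tilde p)^2$. Definition 2 and Jensen's inequality give

$$
\mathbb E'\|\bar\Delta\|^2\le\kappa^2n^2,\qquad\langle\mathbb E'\bar\Delta,w\rangle\le\kappa nN(w). \tag{2}
$$

Since $N$ is 1-Lipschitz, $N(w)\le\mathbb E'[N(\tilde p)+\|\bar\Delta\|]\le\tilde n+\kappa n$. Expanding $\|w+\bar\Delta\|^2$, we obtain

$$
\mathbb E'\|\tilde p\|^2\le\|w\|^2+2\kappa n\tilde n+3\kappa^2n^2\le\|w\|^2+\tfrac12\tilde n^2+5\kappa^2n^2. \tag{3}
$$

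For real $A,B$ we have $\rho(A-B/2)-(A-B)=(B-\delta A)/(2-\delta)$. Thus $A-B\le\rho(A-B/2)$ whenever $B\ge\delta A$. Taking $(A,B)=(\mathbb E'\|\tilde p\|^2,\tilde n^2)$ and using (3) gives

$$
\mathbb E'\|\tilde e_{t+1}\|^2\le\mathbb E'\|\tilde p\|^2-\tilde n^2\le\rho\big(\|w\|^2+5\kappa^2n^2\big). \tag{4}
$$

Taking $(A,B)=(S(p),n^2)$ gives

$$
\mathbb E'S(e_{t+1})\le S(p)-n^2\le\rho\big(S(p)-n^2/2\big). \tag{5}
$$

Add $10\kappa^2$ times (5) to (4). The terms in $n^2$ cancel. ∎

**Lemma 3.** Let $\Phi_t=\eta_{t-1}^2\big(\|\tilde e_t\|^2+10\kappa^2S(e_t)\big)$, so that $\Phi_0=0$. As in [11], we separate the noise before applying Young's inequality:

$$
\eta_t^2\,\mathbb ES(p_t)\le\Big(1+\frac\delta4\Big)\eta_{t-1}^2\mathbb ES(e_t)+\eta_t^2\Big(s^2+\frac5\delta\mathbb ES(a_t)\Big).
$$

We have $\rho\le1-\delta/2$ and $\rho\le2(1-\delta)$. Lemma 2 therefore yields

$$
\mathbb E\Phi_{t+1}\le\Big(1-\frac\delta4\Big)\mathbb E\Phi_t+20\kappa^2(1-\delta)\eta_t^2\Big(s^2+\frac5\delta\mathbb ES(a_t)\Big).
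$$

Finally, $\|\tilde e_t+\bar e_t\|^2\le1.1\|\tilde e_t\|^2+11S(e_t)$, so $\|r_t\|^2\le1.1\Phi_t$. Unrolling the recursion completes the proof. ∎

## C Proof of Theorem 1 and Corollary 1

Write $G_t=\mathbb E\|\nabla F(x_t)\|^2$. All second moments are finite, by induction on $t$. We start with the descent argument of [13].

Let $z_0=x_0$ and $z_{t+1}=z_t-\gamma_t\bar g_t$, with deterministic $\gamma_t>0$. Assumptions 1 and 2 imply

$$
\mathbb E_tF(z_{t+1})\le F(z_t)-\gamma_t\langle\nabla F(z_t),\nabla F(x_t)\rangle+\frac{L\gamma_t^2}2\Big(\|\nabla F(x_t)\|^2+\frac{\sigma^2}M\Big).
$$

By Young's inequality, the inner product is at least $\frac34\|\nabla F(x_t)\|^2-L^2\|x_t-z_t\|^2$. Summing gives

$$
\sum_t\gamma_t(3-2L\gamma_t)G_t\le4D+\frac{2L\sigma^2}M\sum_t\gamma_t^2+4L^2\sum_t\gamma_t\mathbb E\|x_t-z_t\|^2. \tag{6}
$$

For $\mu=0$, Lemma 1 allows $\gamma_t=\eta_t$ and $z_t=\tilde x_t$. Then $x_t-z_t=r_t$, and the left side of (6) equals $W\,\mathbb E\|\nabla F(x_o)\|^2$. Apply Lemma 3 with $a_{t,i}=\nabla F(x_t)$ and $s=\sigma$. With $q=1-\delta/4$, the last term of (6) is at most

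$$
88\kappa^2(1-\delta)L^2\sum_{k<t<T}q^{t-1-k}\eta_t\eta_k^2\Big(\sigma^2+\frac5\delta G_k\Big). \tag{7}
$$

**Part (i).** Since $\eta_t\eta_k^2\le\frac13\eta_t^3+\frac23\eta_k^3$,

$$
\sum_{k<t<T}q^{t-1-k}\eta_t\eta_k^2\le\frac4\delta\sum_t\eta_t^3 .
$$

Substitute this and $G_k\le\omega^2$ into (7).

**Part (ii).** Treat the $\sigma^2$ part of (7) as in (i). The remaining part is at most

$$
\frac{1760\kappa^2L^2\max_t\eta_t^2}{\delta^2}\sum_k\eta_kG_k\le\sum_k\eta_kG_k .
$$

Since $3-2L\eta_k\ge2$, this is at most half of the left side of (6). Rearranging proves (ii).

**Part (iii).** Because $\mathbb E\,\mathcal C$ is linear, we can track the averaged error separately, an idea used for one-way compression in [9]. Define the quadratic form $Q(p)=\|\bar p\|^2+2S(p)/M$.

We have $\mathbb E\|\mathcal C(v)-\delta v\|^2\le\delta(1-\delta)\|v\|^2$, and the workers compress independently. Hence

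$$
\mathbb E'Q(e_{t+1})\le(1-\delta)^2\|\bar p_t\|^2+(1-\delta)(2+\delta)\frac{S(p_t)}M\le\Big(1-\frac\delta2\Big)Q(p_t).
$$

Also $\mathbb E'\bar\Delta_t=\delta\bar p_t$ and $\mathbb E'\|\bar\Delta_t\|^2\le\delta^2\|\bar p_t\|^2+\delta S(p_t)/M$. So (2) holds with $\kappa=1$, $N=\sqrt\delta\|\cdot\|$ and $n^2=\delta Q(p_t)$, and (4) follows for these values. Adding 20 times the last display to (4), we get

$$
\mathbb E'\big[\|\tilde e_{t+1}\|^2+20Q(e_{t+1})\big]\le\Big(1-\frac\delta4\Big)\big[\|w_t\|^2+20Q(p_t)\big].
$$

On the family of gradient noises, $Q$ has expectation at most $3\sigma^2/M$. On the constant family $\nabla F(x_t)$, it is at most $3\|\nabla F(x_t)\|^2$. Separating the noise and applying Young's inequality gives

$$
\eta_t^2\,\mathbb EQ(p_t)\le\Big(1+\frac\delta8\Big)\eta_{t-1}^2\mathbb EQ(e_t)+3\eta_t^2\Big(\frac{\sigma^2}M+\frac9\delta G_t\Big).
$$

Thus $\Psi_t=\eta_{t-1}^2(\|\tilde e_t\|^2+20Q(e_t))$ satisfies

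$$
\mathbb E\Psi_{t+1}\le\Big(1-\frac\delta8\Big)\mathbb E\Psi_t+60\eta_t^2\Big(\frac{\sigma^2}M+\frac9\delta G_t\Big).
$$

Using $\|r_t\|^2\le1.05\Psi_t$ and $\eta_t\le\delta/(135L)$, we bound the last term of (6) by

$$
\frac{2016L}{135}\sum_t\eta_t^2\Big(\frac{\sigma^2}M+\frac9\delta G_t\Big)\le\frac{15L\sigma^2}M\sum_t\eta_t^2+\sum_t\eta_tG_t .
$$

Rearrange as in (ii). ∎

**Corollary 1.** We have $\eta_t\le\eta$ and $W\ge2\sum_t\eta_t\gtrsim\eta T$. Part (ii) therefore gives

$$
\mathbb E\|\nabla F(x_o)\|^2=\mathcal O\Big(\frac D{\eta T}+\frac{L\eta\sigma^2}M+\frac{\kappa^2L^2\eta^2\sigma^2}\delta\Big).
$$

For the chosen $\eta$, each of the last two terms is at most the first, and $D/(\eta T)=\mathcal O(\mathcal R_\kappa)$. The unbiased case follows from (iii) in the same way. ∎

## D Proof of Proposition 3

The proof of Lemma 1 does not depend on how the messages are chosen. The other listed results use the compressor only through Lemma 2, so it suffices to prove that lemma with $\kappa=1$.

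Put $n^2=\mathbb E'S(\Delta)$ and $\tilde n^2=\mathbb E'\|\tilde\Delta\|^2$. All messages are orthogonal projections, so

$$
\mathbb E'S(e_{t+1})=S(p)-n^2,\qquad\mathbb E'\|\tilde e_{t+1}\|^2=\mathbb E'\|\tilde p\|^2-\tilde n^2 .
$$

Each message is at least as close to its input as the output of $\mathcal C$ is. Hence $n^2\ge\delta S(p)$ and $\tilde n^2\ge\delta\,\mathbb E'\|\tilde p\|^2$.

Step 4′ ensures that $\langle\Delta_i,\tilde p\rangle\le\|\Delta_i\|\,\|\tilde\Delta\|$ for every $i$. Therefore

$$
\mathbb E'\|\tilde p\|^2=\|w\|^2+\mathbb E'\big[2\langle\bar\Delta,\tilde p\rangle-\|\bar\Delta\|^2\big]\le\|w\|^2+2n\tilde n .
$$

This implies (3) with $\kappa=1$. Inequalities (4) and (5) follow as before. ∎

## E Proof of Theorem 2 and Corollary 2

Let $\beta=1-\mu$ and $\bar G=\frac1T\sum_tG_t=\mathbb E\|\nabla F(x_o)\|^2$. Following [13], put $z_t=\tilde x_t-\gamma\mu^2\bar m_{t-1}$. By Lemma 1,

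$$
z_{t+1}-z_t=-\gamma\big(\mu\bar m_t-\mu^2\bar m_{t-1}+\beta\bar g_t\big)=-\gamma\bar g_t .
$$

Since $3-2L\gamma\ge2$, inequality (6) gives

$$
\bar G\le\frac{2D}{\gamma T}+\frac{L\gamma\sigma^2}M+\frac{4L^2}T\sum_t\big(\mathbb E\|r_t\|^2+\gamma^2\mathbb E\|\bar m_{t-1}\|^2\big). \tag{8}
$$

We can write $\beta u_{t,i}=\sum_{k\le t}c_{t-k}g_{k,i}$, with $c_0=\beta(1+\mu)$ and $c_j=\beta\mu^{j+1}$ for $j\ge1$. These weights sum to $1$ and are at most $2\beta$, so $\sum_jc_j^2\le2\beta$. Similarly, $\beta\bar m_t$ has weights $\beta\mu^j$, whose sum is $1$ and whose squares sum to at most $\beta$.

Split each weighted sum into its gradient part and its noise part. Apply Jensen's inequality to the first and orthogonality of martingale differences to the second. This yields

$$
\frac{\beta^2}T\sum_t\mathbb ES(u_t)\le2(\bar G+2\beta\sigma^2),\qquad
\frac{\beta^2}T\sum_t\mathbb E\|\bar m_t\|^2\le2\Big(\bar G+\frac{\beta\sigma^2}M\Big).
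$$

Now apply Lemma 3 with $a_{t,i}=u_{t,i}$ and $s=0$. The last term of (8) is at most

$$
\frac{3520\kappa^2(1-\delta)L^2\gamma^2}{\delta^2}(\bar G+2\beta\sigma^2)+\frac{8L^2\gamma^2}{\beta^2}\Big(\bar G+\frac{\beta\sigma^2}M\Big).
$$

By the condition on $\gamma$, each coefficient of $\bar G$ is at most $1/4$, and $8L^2\gamma^2/\beta\le4L\gamma/3$. Rearranging proves Theorem 2.

With $\beta=6L\gamma$, its last term is $\mathcal O(\kappa^2L^3\gamma^3\sigma^2/\delta^2)$. For the $\gamma$ of Corollary 2, all three terms are $\mathcal O(D/(\gamma T))$, which gives the stated rate. ∎

## F Proof of Theorem 3

Write $\mathcal E=\frac1T\sum_t\mathbb E\|\nabla F(x_t)\|^2$ and $a=L\eta$. Let $a_*=2/d$ in case (a) and $a_*=\delta^2$ in case (b). In case (a) we have $d\ge\max\{3,\frac3{4\delta}\}$. Thus $a_*\le2/3$ and $a_*\le3\delta/\kappa$ in both cases.

We construct a separate instance for each of the following claims.

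1. For any $a$, one can have $\mathcal E\ge LD/(1+aT)$.
2. If $a<a_*$ and $aT\ge4$, one can have $\mathcal E\gtrsim a\sigma^2/M$.
3. If $a\ge a_*$, one can have $\mathcal E\gtrsim LD$.
4. If $a<a_*$ and $aT\ge4$, one can have $\mathcal E\gtrsim\kappa^2a^2\sigma^2/\delta$.

These imply the theorem. If $a\ge a_*$ or $aT<4$, then Claim 3 or Claim 1 gives $\mathcal E\gtrsim LD$. Otherwise, the worst of the instances in Claims 1, 2 and 4 has

$$
\mathcal E\gtrsim A_1+A_2+A_3,\qquad A_1=\frac{LD}{aT},\quad A_2=\frac{a\sigma^2}M,\quad A_3=\frac{\kappa^2a^2\sigma^2}\delta .
$$

Here $A_1\ge\kappa LD/(3\delta T)$. The other two terms of (1) are $(A_1A_2)^{1/2}$ and $A_1^{2/3}A_3^{1/3}$. Hence $\mathcal E\gtrsim\mathcal R_\kappa$.

Claims 2 and 4 are trivial when $\sigma=0$, so we assume $\sigma>0$ in their proofs. We use the Huber function, defined by $h_\epsilon(0)=0$ and $h_\epsilon'(y)=\operatorname{sign}(y)\min\{L|y|,\epsilon\}$. It is convex and $L$-smooth, with $0\le h_\epsilon(y)\le\epsilon|y|$.

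### F.1 Claims 1 and 2

Both compressors fix the third coordinate axis pointwise. If all stochastic gradients lie on that axis, the algorithm is plain SGD in that coordinate, which we call $y$.

For Claim 1, use exact gradients of $F=h_\epsilon(y)$, with $\epsilon^2=LD/(1+aT)$ and $y_0=\epsilon(1+aT)/L$. Then $F(x_0)\le D$, and the derivative equals $\epsilon$ at all $T$ iterates.

For Claim 2, use $F=Ly^2/2$, $y_0=0$ and independent symmetric noise $\pm\sigma$. For $t\ge1/a$,

$$
L^2\,\mathbb Ey_t^2=\frac{a^2\sigma^2}M\cdot\frac{1-(1-a)^{2t}}{a(2-a)}\ge\frac{a\sigma^2}{4M}.
$$

At least half of the indices $t<T$ satisfy $t\ge1/a$.

### F.2 Claim 3 for compressor (a)

Use exact gradients of $F(x)=\sum_{j=1}^dh_\epsilon(x^{(j)})$, with $\epsilon^2=LD/(3d)$. Put $r=\epsilon/L$ and $\ell=\eta\epsilon$, so that $d\ell\ge2r$. Start coordinate $j$ at $r$ if $j\ell\ge2r$, and at $r+j\ell$ otherwise. Then $F(x_0)\le3dr\epsilon=D$.

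All workers send the same 1-sparse vector, and the server forwards it exactly. As long as every coordinate has absolute value at least $r$, each partial derivative is $\pm\epsilon$ and stays constant between updates of its coordinate. Top-1 then selects the coordinate that has waited longest, so it cycles through $1,\dots,d$.

Coordinate $j$ moves by $j\ell$ at its first update and by $d\ell$ at each later one. Its successive values are

$$
\begin{aligned}
&r,\quad r-j\ell,\quad r+(d-j)\ell,\quad r-j\ell,\ \dots&&\text{if }j\ell\ge2r,\\
&r+j\ell,\quad r,\quad r-d\ell,\quad r,\ \dots&&\text{if }j\ell<2r .
\end{aligned}
$$

All of these have absolute value at least $r$. By induction, $\|\nabla F(x_t)\|^2=d\epsilon^2=LD/3$ for every $t$.

### F.3 Claim 3 for compressor (b)

Let $y$ be the first coordinate. Use exact gradients of $F=Ly^2/2$, with $y_0=\sqrt{2D/L}$. All messages lie on the first axis, where $\mathcal C(v)=(1+\theta)v$. With messages at negative times set to zero,

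$$
\Delta_t+\theta\Delta_{t-1}=(1+\theta)Ly_t,\qquad\tilde\Delta_t+\theta\tilde\Delta_{t-1}=(1+\theta)\Delta_t .
$$

Put $s_t=y_t-y_{t+1}=\eta\tilde\Delta_t$ and $b=a(1+\theta)^2$. Solving these recurrences as formal power series gives

$$
\sum_{t\ge0}y_tX^t=\frac{y_0(1+\theta X)^2}{\prod_j(1-z_jX)},\qquad\sum_{t\ge0}s_tX^t=\frac{by_0}{\prod_j(1-z_jX)}, \tag{9}
$$

where $z_1,z_2,z_3$ are the roots of $P(z)=(z-1)(z+\theta)^2+bz^2$.

**Location of the roots.** Since $a\ge\delta^2$ and $\theta^2\ge2/3$, we have $\sqrt b\ge(1-\theta)(1+\theta)^2\ge3(1-\theta)$. Let $\tau=1+\sqrt b/4$. Then $\tau-\theta\le\frac7{12}\sqrt b$ and $1+\tau\le2\tau^2$, so $P(-\tau)>0$. Also $P(-1)>0$, $P(0)<0$ and $P(1)>0$. Thus

$$
z_1<-\tau<-1<z_2<0<z_3<1 .
$$

**Even $t\le1/b$.** Partial fractions in (9) give $y_t=y_0\sum_jc_jz_j^t$, where $c_j=(z_j+\theta)^2/P'(z_j)$. Here $\sum_jc_j=1$, $c_1,c_3\ge0$ and $c_2\le0$. Since $P(z_3)=0$,

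$$
c_3(1-z_3)=\frac{bz_3^2}{(z_3-z_1)(z_3-z_2)}\le\frac{bz_3}{1+z_3}\le\frac b2 .
$$

For even $t$, both $c_1(z_1^t-1)$ and $c_2(z_2^t-1)$ are nonnegative. Hence
$$y_t/y_0\ge1-c_3(1-z_3^t)\ge1-bt/2\ge1/2 .$$

**Even $t>1/b$.** Replacing $X$ by $-X$ in (9) shows that $s_t/(by_0)$ is the coefficient of $X^t$ in

$$
\frac1{1-|z_2|X}\cdot\frac1{(1-|z_1|X)(1+z_3X)} .
$$

The $k$th coefficient of the second factor is $\big(|z_1|^{k+1}-(-z_3)^{k+1}\big)/(|z_1|+z_3)$. It is positive for all $k$, and at least $|z_1|^k/2$ for even $k$. Therefore

$$
s_t\ge\tfrac12y_0\,b\,(1+\sqrt b/4)^{1/b}\gtrsim y_0 .
$$

The last step holds because $b(1+\sqrt b/4)^{1/b}$ is positive and continuous on $(0,\infty)$, and tends to infinity at both ends.

In both cases $y_t^2+y_{t+1}^2\gtrsim y_0^2$. Summing over disjoint pairs gives $\mathcal E\gtrsim L^2y_0^2=2LD$ for $T\ge2$. The case $T=1$ is immediate.

### F.4 Claim 4 for compressor (a)

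We first show that top-1 clears any stored error when its inputs are small.

**Lemma 4.** *Run top-1 with error-feedback in $\mathbb R^d$ for $d$ steps, from any initial error. Suppose that the sum of the inputs over every interval of these steps has $\ell_\infty$-norm at most $\nu$. Then the final error has $\ell_\infty$-norm at most $2\nu$.*

*Proof.* If every coordinate is selected, each final entry is a sum of inputs since its last reset. Otherwise some coordinate is selected twice. At its second selection it has absolute value at most $\nu$ and is the largest entry. Each final entry is then a sum of later inputs, possibly added to an entry of size at most $\nu$. ∎

**The instance.** Put $s=\sigma/\sqrt6$, $\nu=s/100$, $\epsilon=\nu/\sqrt d$ and $n=\lfloor d/3\rfloor\ge d/5$. Let $y=\langle\mathbf 1,x\rangle/\sqrt d$, $F(x)=h_\epsilon(y)$ and $x_0=0$. Every entry of $\nabla F$ has absolute value at most $\nu/d$.

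Time is divided into periods, each with $n$ noisy steps followed by $2d$ noiseless steps. In the $k$th noisy step, each worker's noise is an independent uniform permutation of $(-2s,s,s)$ on coordinates $3k-2,3k-1,3k$. This noise has mean zero and squared norm $\sigma^2$, so Assumption 2 holds.

**Errors at the start of a period.** We claim that $\|e_{t,i}\|_\infty\le2\nu$ and $\|\tilde e_t\|_\infty\le10\nu$ at these times. This holds at $t=0$.

By Lemma 4, the worker errors have $\ell_\infty$-norm at most $2\nu$ from the midpoint to the end of each noiseless phase. On any interval $[t_1,t_2]$ in the second half of that phase,

$$
\sum_{t=t_1}^{t_2}\bar\Delta_t=\sum_{t=t_1}^{t_2}\nabla F(x_t)+\bar e_{t_1}-\bar e_{t_2+1}
$$

has $\ell_\infty$-norm at most $5\nu$. Applying Lemma 4 to the server proves the claim.

**The noisy phase.** By induction over its steps, one entry of $p_{t,i}$ in the current triple is within $3\nu$ of $-2s$, and every other entry is within $3\nu$ of $0$ or $s$. The worker sends the first of these entries.

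Thus $\bar\Delta_t$ is entrywise nonpositive and is supported on the current triple. One of its entries is at most $-2s/3+\nu$. Adding such vectors and resetting coordinates keeps every entry of $\tilde p_t$ and $\tilde e_t$ at most $10\nu=s/10$. Also, some entry of $\tilde p_t$ is at most $-2s/3+11\nu\le-s/2$.

The server therefore sends an entry that is at most $-s/2$. In every noisy step, and for every realization of the noise,

$$
y_{t+1}-y_t\ge\lambda:=\frac{\eta s}{2\sqrt d}.
$$

Of the $n+1$ iterates in a noisy phase, at most $n/2+1$ lie in $(-n\lambda/4,n\lambda/4)$. So at least $n/2\ge d/10$ of them have $|y_t|\ge\eta s\sqrt d/40$. Since $ad<2$, these iterates satisfy

$$
\|\nabla F(x_t)\|\ge\min\Big\{\frac{as\sqrt d}{40},\frac s{100\sqrt d}\Big\}\ge\frac{as\sqrt d}{200}.
$$

A period has length at most $3d$, and $T\ge4/a>2d$. There are thus at least $\max\{1,\lfloor T/(3d)\rfloor\}\ge T/(6d)$ complete noisy phases. It follows that $\mathcal E\gtrsim a^2\sigma^2d\gtrsim a^2\sigma^2/\delta$.

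*Remark.* This is the only instance whose noise law depends on $t$. To obtain the form $g_{t,i}=\nabla f(x_t,\xi_{t,i})$ with i.i.d. samples, append one uncompressed coordinate carrying the instance of Claim 1. The compressor remains greedy. The new coordinate determines $t$, so smooth cutoffs in it, constant near its visited values, can select the noise law.

### F.5 Claim 4 for compressor (b)

Let $y$ be the first coordinate. Take $F=h_\epsilon(y)$ with $\epsilon=\sigma\sqrt\delta/2$, $x_0=0$, and independent symmetric noise $(0,\pm\sigma,0)$.

**Worker errors.** All errors lie on the first axis. They do not depend on the sign of a worker's own noise, so all workers have the same error, which we treat as a scalar $e_t$. It satisfies

$$
e_{t+1}=-\theta\operatorname{sign}\big(e_t+h_\epsilon'(y_t)\big)\sqrt{\big(e_t+h_\epsilon'(y_t)\big)^2+\sigma^2}.
$$

For $t\ge1$ we have $|e_t|\ge\theta\sigma>\epsilon$. Hence $e_t$ and $e_t+h_\epsilon'(y_t)$ both have sign $(-1)^t$ for all $t\ge0$.

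Young's inequality gives $(e_t+h'_\epsilon(y_t))^2\ge(1-\delta)e_t^2-\epsilon^2/\delta$. Since $\delta\le1/3$, we obtain

$$
e_{t+1}^2\ge(1-2\delta)e_t^2+\sigma^2/2 .
$$

Therefore $|e_t|\ge\sigma/(3\sqrt\delta)$ for $t\ge1/\delta$.

**The server.** The first coordinate of $\bar\Delta_t$ is $e_t+h'_\epsilon(y_t)-e_{t+1}$. It has sign $(-1)^t$ and absolute value at least $|e_{t+1}|$. Let $\pi_t$ be the first coordinate of $\tilde p_t$, with $\pi_{-1}=0$. By induction, $\pi_t$ has sign $(-1)^t$ and

$$
|\pi_t|\ge\theta|\pi_{t-1}|+|e_{t+1}| .
$$

Since $\theta\ge1-\delta$, for $t\ge2/\delta$ we get

$$
|\pi_t|\ge\frac{\sigma}{3\sqrt\delta}\cdot\frac{1-\exp(-1)}{\delta}\ge\frac\sigma{5\delta^{3/2}} .
$$

Moreover, $|y_{t+1}-y_t|\ge\eta|\pi_t|$. Using $a<\delta^2$, we conclude that

$$
|h'_\epsilon(y_t)|+|h'_\epsilon(y_{t+1})|\ge\min\{L|y_{t+1}-y_t|,\epsilon\}\ge\frac{a\sigma}{5\delta^{3/2}} .
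$$

Since $T\ge4/a\ge12/\delta$, this holds for a constant fraction of the consecutive pairs of iterates. Thus $\mathcal E\gtrsim a^2\sigma^2/\delta^3$, which is Claim 4 for $\kappa=2/\delta$. ∎
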